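# Root Cause Analysis from Few Failure Samples: Tight Bounds for One Root Cause, a Known Graph and Shifted Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples of a failing system cost downtime, while samples of normal operation are cheap. Ikram et al. (2025) determined how many exact marginal invariance tests locate a single root cause in a known causal DAG. We determine how many *failure samples* are needed when the answers must come from data. We assume a known single-sink DAG with $n$ nodes and in-degree at most $d$, arbitrary unknown mechanisms with values in $[0,1]$, and independent samples. There is one root cause, and it shifts the mean of each of its descendants by at least a fixed $\varepsilon$. With $\rho$ normal samples per failure sample, the worst-case number of failure samples is
$$\Theta_\varepsilon\big(\log(d+\log_{1+\rho}n+\log\log n)\big).$$
On a path, a long normal period therefore lowers the requirement from $\Theta(\log\log n)$ to $\Theta(\log\log\log n)$, and no finite normal period lowers it further. The lower bound holds for every algorithm, even on faithful, strictly positive discrete models with large alphabets. The upper bound uses only marginal tests and runs in polynomial time. In contrast, $\lceil6/\varepsilon^2\rceil$ failure samples suffice on every such graph if the normal mechanisms are known exactly.

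## 1 INTRODUCTION

Root cause analysis (RCA) asks which component of a system started a failure. In the causal formulation, the failure changes the mechanism of one variable, and the change spreads to that variable's descendants [Ikram et al., 2022]. The diagnosis cannot be made until enough failure data have been collected. Normal data can be collected in advance.

Ikram et al. [2025] proposed using the normal period to prepare for failures. For a known DAG, they identified RCA by marginal invariance tests with Interactive Graph Search (IGS) [Tao et al., 2019, Lu et al., 2023]. This gives a worst-case complexity of $\Theta(\log n+d\log_{1+d}n)$ tests when every answer is correct. In their experiments the search loses accuracy when failure samples are limited, and they treat the number of those samples as the main practical cost. Their theory does not bound that number.

Counting tests does not settle the matter, because one sample records all $n$ variables and can serve every test. Suppose that each descendant of the root cause has a mean shift of constant size. A union bound over all nodes shows that $O(\log n)$ failure samples suffice. A union bound over the tests made by IGS improves this to $O(\log d+\log\log n)$. We ask how much further one can go with conditional tests, joint statistics, or a longer normal period.

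**Our contribution.** We answer this question up to constant factors for a single root cause, a known DAG, unknown $[0,1]$-valued mechanisms, and a fixed margin $\varepsilon$ on the mean shifts.

1. We give an algorithm that uses the normal period to learn which false alarms are common. It needs $O(\varepsilon^{-2}\log(d+\log_{1+\rho}n+\log\log n))$ failure samples (Theorem 4.5).
2. We prove a matching lower bound for all algorithms (Theorem 5.5). The two terms involving $n$ already arise on a directed path. The terms $d$ and $\log\log n$ persist for any finite amount of normal data.
3. We show that exact knowledge of the normal mechanisms removes all dependence on $n$ and $d$ (Proposition 6.1). The lower bound is thus the price of having to learn them.

For fixed $\varepsilon$, the results read as follows.

| Information about normal operation | Failure samples |
|---|---|
| $1\le\rho\le2^{(\log n)^{0.99}}$ | $\Theta(\log d+\log\log n)$; plain IGS is optimal |
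| any finite $\rho\ge n^{1/\log\log n}$ | $\Theta(\log d+\log\log\log n)$ |
| exact mechanisms | $O(1)$ |

## 2 BACKGROUND

This section fixes notation. Related work is discussed in Appendix A, and all proofs are in Appendix B. Logarithms have base two unless stated otherwise.

**Causal Graphs.** Let $D=(\mathbf V,\mathbf E)$ be a DAG. The ancestors $An(X)$ and descendants $De(X)$ both include $X$. We fix a topological order, to which the phrase "first node" refers. If $D$ has a single sink, every node is an ancestor of it.

**Mechanisms and Soft Interventions.** A mechanism for $X$ is a conditional distribution of $X$ given its parents. The mechanisms together define the normal distribution $P_N$. Replacing the mechanism of one node $R$, the *root cause*, gives the failure distribution $P_A$. Since $An(X)$ is closed under taking parents,
$$R\notin An(X)\quad\Longrightarrow\quad P_A\text{ and }P_N\text{ agree on the joint law of }An(X).\tag{1}$$

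**F-NODE and Faithfulness.** The graph $D_{aug}$ adds a binary node $F$ and the edge $F\to R$. The value of $F$ selects $P_N$ or $P_A$. We call the pair *faithful* if, for some distribution of $F$, the conditional independences of the joint law are exactly the d-separations of $D_{aug}$.

## 3 PROBLEM FORMULATION

Throughout, $D$ has $n\ge4$ nodes, a single sink, and in-degree at most $d$, where $1\le d\le n-1$. An *instance* consists of mechanisms with values in $[0,1]$, a root cause $R$, and a new mechanism for $R$. We make one assumption, a quantitative form of the requirement that marginal tests detect every descendant of $R$.

**Assumption 3.1** ($\varepsilon$-margin). Every $X\in De(R)$ satisfies $|\mathbb E_A X-\mathbb E_N X|\ge\varepsilon$.

An algorithm receives $D$, $\varepsilon$, $m$ samples from $P_A$, and $\rho m$ samples from $P_N$. The samples are independent, and $\rho$ is a positive integer. The algorithm may be randomized and may process the samples in any way.

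Let $m^\star(n,d,\rho)$ be the least $m\ge1$ such that, for every such $D$, some algorithm returns $R$ with probability at least $2/3$ on every instance satisfying Assumption 3.1. Put
$$W=d+\log_{1+\rho}n+\log\log n .$$

**Theorem 3.2.** *There is an absolute constant $C$, and for each $\varepsilon\in(0,1)$ a constant $c_\varepsilon>0$, such that for all $n,d,\rho$,*
$$c_\varepsilon\log W\ \le\ m^\star(n,d,\rho)\ \le\ C\varepsilon^{-2}\log W .$$

Section 4 gives the upper bound and Section 5 the lower bound.

## 4 RCA WITH MARGINAL TESTS

We group samples into batches. A *failure batch* has a group of $s$ failure samples and a group of $s$ normal samples. A *calibration batch* has two groups of $s$ normal samples. Distinct batches share no samples.

A batch *marks* $X$ if the means of $X$ in its two groups differ by at least $\varepsilon/2$. In a failure batch, the outcome at $X$ is *correct* if $X$ is marked exactly when $X\in De(R)$. By (1), Assumption 3.1 and Hoeffding's inequality, each outcome is incorrect with probability at most
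$$\delta=2\exp(-s\varepsilon^2/4).$$
Errors at different nodes may be arbitrarily dependent.

We start from the usual halving step for searching a partial order.

**Lemma 4.1.** *Let $\mathbf C\subseteq An(a)$ for a node $a$, with $|\mathbf C|\ge2$. Then $\mathbf C$ can be partitioned into at most $d+2$ possibly empty parts, each of size at most $|\mathbf C|/2$, with the following property. There is a rule that selects a part from the outcomes at no more than $d+1$ nodes of $An(a)$. If $R\in\mathbf C$ and those outcomes are correct, the selected part contains $R$.*

*Plain search* on $\mathbf C$ applies this rule repeatedly, with $a$ the sink and with one failure batch, until one node remains. If it reaches an empty set, it answers arbitrarily. For a fixed $\mathbf C\ni R$, the sequence of parts containing $R$ is fixed. Hence
$$\Pr(\text{plain search errs})\le(d+1)\lceil\log|\mathbf C|\rceil\,\delta.\tag{2}$$

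To do better, we tolerate a small fraction of errors. The *search tree of depth $h$* on $\mathbf B\subseteq An(a)$ has root $\mathbf B$. Every set of size at least two at depth less than $h$ is split by Lemma 4.1, and its nonempty parts are its children. We call the leaves *cells*. Each cell has at most $\max(1,2^{-h}|\mathbf B|)$ nodes.

A step from a set to a child is a *disagreement* for a batch if the rule selects a different part. The batch *lists* a cell if the path to that cell has at most $\alpha h$ disagreements, where
$$\alpha=\frac1{8\log(16(d+2))}.$$

**Lemma 4.2.** *Let $h\ge1$. Every batch lists at most $2^{h/4}$ cells, and its list depends only on its values on $An(a)$. If $R\in\mathbf B$, a failure batch lists the cell of $R$ with probability at least $1-(d+1)\delta/\alpha$.*

**Reusing the Failure Data.** It is tempting to continue the search inside the list. However, the list depends on the failure data, so our error bounds would not apply to a second search on the same data. Taking new data in every round would cost too many samples.

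Instead, we arrange that the set containing $R$ in each round is, given $R$, determined by normal data alone. The first step is to divide the candidates into blocks, so that all blocks before that of $R$ behave normally.

**Lemma 4.3.** *Let $\mathbf C\subseteq\mathbf V$ and let $K$ be an integer with $1\le K\le|\mathbf C|$. There are a partition of $\mathbf C$ into blocks $\mathbf B_1,\dots,\mathbf B_k$, with $k\le K$, and nodes $a_1,\dots,a_k$ such that*
$$\mathbf B_i\subseteq An(a_i),\qquad|\mathbf B_i|\le(d+1)|\mathbf C|/K,\qquad\mathbf B_j\cap An(a_i)=\emptyset\quad(i<j).$$

All choices in Lemmas 4.1 and 4.3 are made deterministically.

**Algorithm 1** SHRINK$(\mathbf C,K)$

> **input** A set $\mathbf C$, a power of two $K\ge2$ with $K^8\le|\mathbf C|$, two failure batches, and $K^4$ calibration batches
>
> 1. Divide $\mathbf C$ into blocks by Lemma 4.3.
> 2. Build a search tree of depth $8\log K$ on each $\mathbf B_i\subseteq An(a_i)$.
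> 3. Call a cell *familiar* if some calibration batch lists it. Let $\mathbf H$ be the union of all familiar cells.
> 4. Let $\mathbf B^\star$ be the first block with an unfamiliar cell that both failure batches list. If there is none, let $\mathbf B^\star=\emptyset$.
> 5. **Return** $\mathbf H$ and $\mathbf B^\star$.

The idea is that familiar cells are few, while an unfamiliar false alarm is unlikely to occur twice.

**Lemma 4.4.** *The set $\mathbf H$ and every block have size at most $(d+1)|\mathbf C|/K$. If $\mathbf C$ is fixed and contains $R$, then*
$$\Pr(R\notin\mathbf H\cup\mathbf B^\star)\le\frac1K+\frac{2(d+1)\delta}{\alpha}.$$

We do not know which of the two sets contains $R$, so we continue in both. Put
$$K_0=20(d+1)^2\lceil\log n\rceil,\qquad T=(2K_0)^8 .$$

**Algorithm 2** Calibrated search

> 1. If $\rho<T$, **return** the result of plain search on $\mathbf V$.
> 2. Form three failure batches, and start with the collection $\{\mathbf V\}$.
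> 3. **While** the collection has a set of size greater than $T$, perform a round:
>    - Take $\lfloor\sqrt\rho\rfloor$ new calibration batches.
>    - Replace each such set $\mathbf C$ by the two sets from SHRINK$(\mathbf C,K)$. Here $K$ is the largest power of two with $K^8\le\min(|\mathbf C|,\rho)$. Use the first two failure batches and the first $K^4$ calibration batches of this round.
> 4. **Return** the result of plain search on the union of the collection, using the third failure batch.

**Theorem 4.5.** *Under Assumption 3.1, Algorithm 2 returns $R$ with probability at least $2/3$ for a batch size $s=O(\varepsilon^{-2}\log W)$. It uses at most $3s$ failure samples and $3\rho s$ normal samples. It runs in time polynomial in $n$ and $s$, and it accesses the failure samples only through at most $3n$ marginal tests.*

## 5 LIMITS OF RCA WITH A KNOWN GRAPH

We now show that no other use of the data improves Theorem 4.5 by more than a factor depending on $\varepsilon$. Fix $p=(1-\varepsilon)/4$.

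**Motivating Example.** Cut a long path into segments. During normal operation, a segment occasionally shows a *decoy*: a pattern that looks like the start of a failure but stops at the end of the segment. A real failure continues through all later segments, except in a fraction $p$ of the samples.

With probability $p^m$, the real failure stops in all $m$ samples. It then looks like a decoy repeated $m$ times. If there are enough segments for such a repetition to occur by chance, the failure cannot be located. Nesting the construction about $p^{-m}$ times makes this confusion likely at some level.

**The Nested Process.** Fix $\eta\in(0,1)$ and integers $b_1,\dots,b_L\ge1$. A segment of level $0$ is one position. A segment of level $\ell$ consists of $b_\ell$ consecutive segments of level $\ell-1$, its *children*. Its length is $n_\ell=b_1\cdots b_\ell$, and $n_0=1$.

For a segment $I$ and $r\in I\cup\{\infty\}$, we define a law $Q_I^r$ on $\{0,1\}^I$. The value $r=\infty$ represents normal operation. At level $0$, the bit is $1$ if $r\ne\infty$ and $0$ otherwise. At higher levels, a sample is generated as follows.

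1. Independently for each child $I'$, draw a decoy $g_{I'}\in I'$ with probability $\eta$. Otherwise set $g_{I'}=\infty$.
2. Put $r_{I'}=r$ if $r\in I'$, and $r_{I'}=\infty$ otherwise. Fill each child independently from $Q_{I'}^{\min(r_{I'},\,g_{I'})}$.
3. If $r\neq\infty$, then with probability $1-p$ overwrite with ones all children after the child containing $r$. With probability $p$ do nothing, and call the sample *silent* at $I$.

We use two versions. In the *fresh* version, each decoy is uniform on its segment. In the *frozen* version, each segment has a *secret* position, chosen once, uniformly and independently. All decoys of that segment, in all samples, equal its secret.

**Lemma 5.1.** *In either version, and for any values of the secrets, a segment $I$ of level $\ell$ satisfies the following.*

1. *The laws $Q_I^r$ and $Q_I^\infty$ agree on the positions before $r$, jointly.*
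2. *Under $Q_I^r$, every position $i\ge r$ has mean at least $1-p$.*
3. *Under $Q_I^\infty$, every position has mean at most $\ell\eta$.*

In the *level-$\ell$ game*, $r$ is uniform on a level-$\ell$ segment $I$ and independent of the secrets. A player sees $M$ samples from $Q_I^\infty$ and $m$ samples from $Q_I^r$, but not the secrets, and must guess $r$. Take $M=0$ in the fresh version and $M=\rho m$ in the frozen version. Set
$$L=\lceil2p^{-m}\rceil,\qquad\eta=\frac{p}{2L(M+m)},\qquad b_\ell=\lceil8\kappa_\ell\rceil,\qquad\kappa_\ell=\begin{cases}n_{\ell-1}^{\,m-1}\eta^{-m}&\text{(fresh)},\\ 2\eta^{-m}&\text{(frozen)}.\end{cases}\tag{3}$$

**Lemma 5.2.** *With the parameters (3), every player wins the level-$L$ game with probability at most $2/5$. Moreover, for a constant $A$ depending only on $\varepsilon$,*
$$\log\log n_L\le2^{Am}\quad\text{(fresh)},\qquad\qquad\log_{1+\rho}n_L\le2^{Am}\quad\text{(frozen)}.$$

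**From the Process to a Causal Model.** The process has long memory, whereas a node of a path sees only its parent. We first store the memory in the states of the nodes, and then hide those states from the algorithm.

A *labelled instance* on $D$ is a finite-state causal model with one root cause $R$ and a label in $\{0,1\}$ for each state of each node. We require the failure to raise the expected label of every descendant of $R$ by at least $1-3p/2$. Write $Q^r$ for $Q_I^r$ with $I=\{1,\dots,n_L\}$.

**Lemma 5.3.** *Suppose $D$ contains a directed path $X_1\to\dots\to X_{n_L}$, and take the parameters (3). For every $r\le n_L$ and all values of the secrets, there is a labelled instance with root cause $X_r$ whose labels on the path have law $Q^\infty$ normally and $Q^r$ during the failure. The other labels are functions of the path labels, and these functions depend only on $D$ and the path.*

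**Lemma 5.4.** *Fix finite sample sizes and a finitely supported distribution over labelled instances on $D$. Suppose that every algorithm seeing only the labels finds $R$ with average probability at most $2/5$. Then every algorithm in the sense of Section 3 has success probability below $1/2$ on some instance satisfying Assumption 3.1. This instance can be chosen finite-valued, strictly positive and faithful.*

**Theorem 5.5.** *For each $\varepsilon\in(0,1)$ there is a constant $A>0$ with the following property. Let $m,\rho\ge1$, and suppose that one of the following holds.*

- *(a) $D$ contains a directed path on $k$ nodes with $\log\log k\ge2^{Am}$.*
- *(b) $D$ contains a directed path on $k$ nodes with $\log_{1+\rho}k\ge2^{Am}$.*
- *(c) $D$ consists of $d\ge2^{Am}$ sources, all pointing to the first node of a directed path.*

*Then every algorithm using $m$ failure samples and $\rho m$ normal samples has success probability below $1/2$ on some finite-valued, strictly positive, faithful instance satisfying Assumption 3.1.*

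Conditions (a) and (c) do not involve $\rho$. The theorem covers conditional invariance tests of every order and rankings by estimated conditional mutual information. It also covers algorithms given only a CPDAG or a $k$-essential graph, since both can be computed from $D$.

## 6 RCA WITH KNOWN MECHANISMS

Theorem 5.5 allows any finite amount of normal data. It does not extend to exact knowledge of normal operation.

Write the nodes as $X_1,\dots,X_n$ in topological order. Let $\mu_i(x)$ be the expected value of the sink $X_n$ when $X_1,\dots,X_i$ are set to $x_1,\dots,x_i$ and the remaining nodes follow their normal mechanisms. From failure samples $x^{(1)},\dots,x^{(m)}$, compute
$$G_i=\frac1m\sum_{j=1}^m\mu_i(x^{(j)})-\mathbb E_NX_n .$$

**Proposition 6.1.** *Suppose the normal mechanisms are known, there is one root cause, and the mean of the sink shifts by at least $\varepsilon$. With probability at least $1-2/(m\varepsilon^2)$, the first node $X_i$ with $|G_i|\ge\varepsilon/2$ is the root cause.*

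Thus $\lceil6/\varepsilon^2\rceil$ failure samples suffice, whatever the size of the graph.

## 7 CONCLUSION

For one root cause in a known DAG, with a fixed margin on all descendants' means, we have determined the worst-case number of failure samples for every ratio $\rho\ge1$ of normal to failure data. Interactive graph search is sample-optimal when the normal period is short. A long normal period removes one more logarithm from the dependence on $n$. No further improvement is possible without more information about the mechanisms.

The results are asymptotic, and the constants in Algorithm 2 are large. We have not determined the optimal dependence on $\varepsilon$. The hard instances use large alphabets and irregular mechanisms, so smooth or parametric models may need fewer samples. Finding the weakest regularity condition under which finitely many normal samples give the rate of Proposition 6.1 is a natural next problem.

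## A RELATED WORK

**Counting Tests.** The closest work is Ikram et al. [2025], whose test bound rests on Tao et al. [2019] and Lu et al. [2023]. Lemma 4.1 is a standard step in such searches, and (2) is an immediate union bound. We claim neither as new. Franquesa Monés et al. [2026] prove lower bounds on the number of independence tests in causal discovery. Bounds on tests do not by themselves give lower bounds on samples, because tests can share data.

**RCA with Few Anomalous Samples.** Orchard et al. [2025] study a single outlier in a polytree under a score typicality condition. Their bound for traversal of a known graph becomes informative when the jump in anomaly score is of order $\log n$. Guo et al. [2026] prove identifiability and consistency for additive mean shifts with several root causes. Hore and Ramdas [2026] construct confidence sets for the data stream that changes first in time. We know of no earlier result giving the trade-off in Theorem 3.2 or its triple-logarithmic limit.

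**Noisy Search.** Feige et al. [1994], Karp and Kleinberg [2007], and Gretta and Price [2023] count queries, each of which has new independent noise. Here all queries share the samples, and their errors can be strongly dependent.

**Borrowed Techniques.** The count in Lemma 4.2 is a volume argument from searching with lies [Rivest et al., 1980]. The estimate for unfamiliar cells is in the style of Good [1953]. Lemma 5.4 hides information in low-order digits, an idea used by Shah and Peters [2020] to prove hardness of conditional independence testing. Proposition 6.1 applies the classical maximal inequality to a Doob martingale. Attributing a change in a target variable to individual mechanisms was studied by Budhathoki et al. [2021].

## B THEOREMS AND PROOFS

### B.1 PROOF OF THEOREM 4.5

*Proof of Lemma 4.1.* Let $v$ be the first node of $An(a)$ with $|An(v)\cap\mathbf C|>|\mathbf C|/2$. It exists because $a$ has this property. Its parents $u_1,\dots,u_q$, where $q\le d$, lie in $An(a)$ and precede $v$. Each therefore has at most $|\mathbf C|/2$ ancestors in $\mathbf C$. Use the parts
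$$\mathbf C\setminus An(v),\qquad\big(\mathbf C\cap An(u_i)\big)\setminus\bigcup_{j<i}An(u_j)\quad(1\le i\le q),\qquad\mathbf C\cap\{v\}.$$
They partition $\mathbf C$, and each has size at most $|\mathbf C|/2$.

If $v$ is unmarked, select the first part. Otherwise select the part of the marked parent with the smallest index, or the last part if no parent is marked. With correct outcomes, a node $X$ is marked exactly when $R\in An(X)$. The selected part then contains $R$. ∎

*Proof of Lemma 4.2.* All rules in the tree use only nodes of $An(a)$, so the list depends only on those nodes.

Let $x=1/(16(d+2))$, and let $e(Z)$ count the disagreements on the path to a cell $Z$. At each split, at most one child is reached without a disagreement, and at most $d+2$ are reached with one. Induction on the depth gives
$$\sum_Zx^{e(Z)}\le(1+(d+2)x)^h=(17/16)^h\le2^{h/8}.$$
Each listed cell contributes at least $x^{\alpha h}=2^{-h/8}$. At most $2^{h/4}$ cells are therefore listed.

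If $R\in\mathbf B$, the path to its cell is fixed and has at most $h$ steps. Each step is a disagreement with probability at most $(d+1)\delta$. By Markov's inequality, there are more than $\alpha h$ disagreements with probability at most $(d+1)\delta/\alpha$. ∎

*Proof of Lemma 4.3.* Put $\theta=|\mathbf C|/K\ge1$ and $\mathbf C'=\mathbf C$. While $|\mathbf C'|>\theta$, take the first node $a$ with $|An(a)\cap\mathbf C'|>\theta$. It exists because the sink qualifies. Make $An(a)\cap\mathbf C'$ the next block, with associated node $a$, and remove it from $\mathbf C'$.

Each parent of $a$ has at most $\theta$ ancestors in $\mathbf C'$, so this block has size at most $d\theta+1\le(d+1)\theta$. It has size greater than $\theta$, so the loop creates at most $K-1$ blocks. Any remaining nodes form a last block, associated with the sink. Once block $i$ has been removed, no ancestor of $a_i$ remains. This gives the disjointness property. ∎

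*Proof of Lemma 4.4.* Lemma 4.3 bounds the sizes of the blocks. By Lemma 4.2, a batch lists at most $K^2$ cells per block, so each block has at most $K^6$ familiar cells. Since $K^8\le|\mathbf C|$,
$$|\mathbf H|\le\sum_iK^6\max\Big(1,\frac{|\mathbf B_i|}{K^8}\Big)\le K^7+\frac{|\mathbf C|}{K^2}\le\frac{2|\mathbf C|}K\le\frac{(d+1)|\mathbf C|}K .$$

Let $R\in\mathbf B_j$, and consider a block $\mathbf B_i$ with $i<j$. Then $R\notin An(a_i)$. By (1), the lists of the two failure batches and the $K^4$ calibration batches in this block are independent and identically distributed.

Let $q_Z$ be the probability that one batch lists a cell $Z$ of $\mathbf B_i$. The list size bound gives $\sum_Zq_Z\le K^2$. The probability that some unfamiliar cell of $\mathbf B_i$ is listed by both failure batches is at most
$$\sum_Zq_Z^2(1-q_Z)^{K^4}\le K^{-4}\sum_Zq_Z\le K^{-2}.$$
Here we used $q(1-q)^J\le1/J$. Summing over $i<j$, this happens in some earlier block with probability at most $1/K$.

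By Lemma 4.2, both failure batches list the cell of $R$, except with probability $2(d+1)\delta/\alpha$. Suppose neither exceptional event occurs. If the cell of $R$ is familiar, then $R\in\mathbf H$. Otherwise $\mathbf B^\star=\mathbf B_j$. ∎

*Proof of Theorem 4.5.* Constants in this proof are absolute. Note that $W\ge2$ and that $d+1$, $1/\alpha$ and $\log T$ are all $O(W)$.

If $\rho<T$, then $\log n=\log(1+\rho)\log_{1+\rho}n=O(W^2)$. By (2), plain search errs with probability $O(W^3)\delta$. This is at most $1/3$ for a suitable $s=O(\varepsilon^{-2}\log W)$. From now on, assume $\rho\ge T$.

*Number of rounds.* Consider a set $\mathbf C$ with $|\mathbf C|>T$, and put $\lambda=\min(|\mathbf C|,\rho)\ge T\ge2^{16}$. The chosen $K$ satisfies $K\ge\lambda^{1/8}/2$. Hence $K\ge K_0\ge(d+1)^2$ and $K\ge\lambda^{1/16}$. By Lemma 4.4, $\mathbf H$ and every block have size at most
$$|\mathbf C|/\sqrt K\ \le\ |\mathbf C|\cdot\min\big(\lambda^{-1/32},\,1/2\big).\tag{4}$$

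Follow any sequence of such reductions starting at $\mathbf V$. A step from a set larger than $\rho$ divides its size by at least $\rho^{1/32}$, so there are at most $32\log_\rho n$ of these. Every other step multiplies the logarithm of the size by at most $31/32$, so there are at most $32\log\log n$ of those. Every step also halves the size. As $\log_\rho n\le2\log_{1+\rho}n$, the sequence has at most
$$\tau=\min(\log n,\ 64W)$$
steps. In particular, there are at most $\tau$ rounds, and the final union has at most $2^\tau T$ nodes.

*Correctness.* Define a reference sequence, starting with $\mathbf C_0=\mathbf V$. While $|\mathbf C_t|>T$, compute the blocks and the set $\mathbf H$ for $\mathbf C_t$, using the calibration batches of round $t$. Let $\mathbf C_{t+1}=\mathbf H$ if $R\in\mathbf H$. Otherwise let $\mathbf C_{t+1}$ be the block containing $R$.

Every $\mathbf C_t$ contains $R$, and by (4) the sequence has at most $\tau$ steps. Moreover, $\mathbf C_t$ is a function of $R$ and of the calibration batches of earlier rounds. It is thus independent of the failure batches and of the calibration batches of round $t$.

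Conditioning on $\mathbf C_t$, Lemma 4.4 shows that SHRINK returns $\mathbf C_{t+1}$ as one of its two sets, except with probability $1/K_0+2(d+1)\delta/\alpha$. If no step is exceptional, the collection contains the last reference set, so the final union contains $R$.

The final union is independent of the third failure batch, so (2) applies to the last search. The total error probability is at most
$$\frac\tau{K_0}+\frac{2\tau(d+1)\delta}\alpha+(d+1)\lceil\tau+\log T\rceil\delta\ \le\ \frac1{20}+O(W^3)\delta .$$
This is at most $1/3$ for a suitable $s=O(\varepsilon^{-2}\log W)$.

*Resources.* The algorithm uses $3s$ failure samples and at most $3s+2s\sqrt\rho\log n$ normal samples. Since $\rho\ge T$ implies $2\log n\le\sqrt\rho$, the latter is at most $3\rho s$. Each failure batch is tested at most once per node.

By (4), the total size of the sets in the collection never exceeds $n$. Each call reads $K^4\le\sqrt n$ calibration batches, and there are at most $\log n$ rounds. The running time is therefore polynomial in $n$ and $s$. ∎

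### B.2 PROOF OF THEOREM 5.5

*Proof of Lemma 5.1.* We use induction on the level. All three claims are immediate at level $0$. Claims 1 and 2 are trivial for $r=\infty$, so for these let $r$ lie in the child $I^\star$.

For claim 1, use the same decoys for both laws. Children before $I^\star$ are generated identically, and overwriting affects only children after $I^\star$. Inside $I^\star$ we compare $Q_{I^\star}^{\min(r,g)}$ with $Q_{I^\star}^g$, where $g=g_{I^\star}$. If $g\le r$, these laws are equal. If $g>r$, both agree with $Q_{I^\star}^\infty$ before $r$, by induction. The children are independent given the decoys, so the claim follows.

For claim 2, a position $i\ge r$ in $I^\star$ also satisfies $i\ge\min(r,g)$, and induction applies. A position in a later child is overwritten with a one with probability $1-p$.

For claim 3, the child containing a given position has a decoy with probability $\eta$. Without a decoy, the mean at that position is at most $(\ell-1)\eta$. ∎

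*Proof of Lemma 5.2.* Let $w_\ell$ be the best winning probability in the level-$\ell$ game, so $w_0=1$. We first prove
$$w_\ell\le(M+m)\eta+(1-p^m)\,w_{\ell-1}+p^m/8.\tag{5}$$

Let $I^\star$ be the child of $I$ containing $r$. Define two events:

- $\mathcal E$: we have $g_{I^\star}=\infty$ in all $M+m$ samples.
- $\mathcal S$: all $m$ failure samples are silent at $I$.

Then $\Pr(\mathcal E^c)\le(M+m)\eta$ and $\Pr(\mathcal S)=p^m$. Both events are independent of $r$ and the secrets.

Condition on $\mathcal E$. The position of $r$ within $I^\star$ and the data in $I^\star$ are then distributed as in the level-$(\ell-1)$ game. They are independent of the index of $I^\star$, the overwriting coins at $I$, and the data outside $I^\star$. Indeed, the outside data depend on $r$ only through that index, and they use separate secrets and randomness. Even if told the index and the coins, the player wins on $\mathcal E\cap\mathcal S^c$ with conditional probability at most $w_{\ell-1}$.

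Now condition on $\mathcal E\cap\mathcal S$. The index of $I^\star$ is uniform, and given this index the data in different children are independent. We average over the secrets throughout.

- The data in $I^\star$ have the law $\mathcal A$ of the observations in the level-$(\ell-1)$ game.
- The data in every other child $I'$ have a common law $\mathcal N$. Under it, each of the $M+m$ samples draws $g_{I'}$ and is filled from $Q_{I'}^{g_{I'}}$.

We claim that $\mathcal A\le\kappa_\ell\,\mathcal N$ as measures. It suffices to find an event in the generation of $\mathcal N$ that has probability at least $1/\kappa_\ell$, and given which the data have law $\mathcal A$.

In the fresh version, $M=0$. Take the event that all $m$ samples draw a decoy in $I'$ and that these decoys coincide. Its probability is $\eta^mn_{\ell-1}^{-(m-1)}=1/\kappa_\ell$. Given the event, the common decoy is uniform and plays the role of $r$.

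In the frozen version, take the event that every failure sample draws the decoy of $I'$ and no normal sample does. Its probability is $\eta^m(1-\eta)^M\ge\eta^m/2=1/\kappa_\ell$, because $M\eta\le1/2$. Given the event, the secret of $I'$ is uniform and independent of the secrets of smaller segments. It again plays the role of $r$. This proves the claim.

Consequently, the player's guess lies in the correct child with conditional probability at most
$$\frac1{b_\ell}\sum_{j=1}^{b_\ell}\kappa_\ell\,\mathcal N^{\otimes b_\ell}(\text{the guess lies in child }j)\le\frac{\kappa_\ell}{b_\ell}\le\frac18 .$$
Combining $\mathcal E^c$, $\mathcal E\cap\mathcal S^c$ and $\mathcal E\cap\mathcal S$ gives (5). Iterating (5) and using (3) and $p<1/4$,
$$w_L\le L(M+m)\eta+(1-p^m)^L+\frac18\le\frac p2+e^{-2}+\frac18<\frac25 .$$

It remains to bound $n_L$. The constants below depend only on $\varepsilon$, and $L=2^{O(m)}$.

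In the frozen version, $1/\eta=2^{O(m)}(1+\rho)$ and $b_\ell\le17\eta^{-m}$. Since $\log(1+\rho)\ge1$,
$$\log n_L\le L\big(5+m\log(1/\eta)\big)\le2^{O(m)}\log(1+\rho).$$

In the fresh version, $1/\eta=2^{O(m)}$ and $n_\ell\le9(n_{\ell-1}/\eta)^m$. Thus $\log n_\ell\le m\log n_{\ell-1}+\beta$, where $\beta=\log(9\eta^{-m})=O(m^2)$. It follows that $\log n_L\le\beta Lm^L$, and so
$$\log\log n_L\le\log(\beta L)+L\log m\le2^{O(m)}.\qquad∎$$

*Proof of Lemma 5.3.* A state of $X_i$ is a tuple $(y_1,\dots,y_i,f)$, with bits $y_j$ and a flag $f\in\{1,\dots,i,\infty\}$. Its label is $y_i$.

The normal mechanism of $X_i$ reads the state $(y_1,\dots,y_{i-1},f)$ of $X_{i-1}$ and ignores all other parents. For $i=1$, it starts from the empty history and $f=\infty$. It keeps $f$ and the earlier bits, and draws $y_i$ from $Q^f(\cdot\mid y_1,\dots,y_{i-1})$. Conditional laws on null events are chosen arbitrarily. The failure mechanism of $X_r$ does the same after setting $f=r$.

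In normal operation the flag stays at $\infty$, and the labels have law $Q^\infty$. During the failure, the labels before $r$ have their law under $Q^\infty$. By Lemma 5.1(1), this is also their law under $Q^r$. The remaining labels follow the conditional laws of $Q^r$, so the whole sequence has law $Q^r$.

For any node $v$, let $\iota(v)$ be the largest $i$ with $X_i\in An(v)$, or $0$ if there is none. Note that $\iota(X_i)=i$. A node $v$ off the path with $\iota(v)=0$ has constant label $0$. Any other node $v$ off the path has a parent $u$ with $\iota(u)=\iota(v)$, and we let $v$ copy the label of one such parent. By induction along the topological order, $v$ has label $y_{\iota(v)}$.

Finally, $v\in De(X_r)$ exactly when $\iota(v)\ge r$. By Lemma 5.1, the expected label of such a node rises by at least $1-p-L\eta\ge1-3p/2$. ∎

*Proof of Lemma 5.4.* Let $S$ be the total number of samples. Let $\sigma$ bound the number of states of any node in any of the labelled instances. Choose $J\ge20nS^2\sigma$ divisible by the sizes of all their state sets.

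*Masking the states.* Draw a labelled instance. Independently for each node $v$, draw a *mask* $\varphi_v$ uniformly from the maps of $\{1,\dots,J\}$ onto its state set that have fibres of equal size. The masks stay fixed across samples. When $v$ has state $\xi$ with label $y$, draw $U_v$ uniformly from $\varphi_v^{-1}(\xi)$ and report
$$(1-p)\,y+p\,U_v/J\ \in[0,1].$$

Since $p<1/4$, the reported value determines $y$ and $U_v$. For a fixed mask, it therefore determines $\xi$. The reported values thus form a causal model on $D$: each node decodes its parents' states, draws its own state, and encodes it. Only the mechanism of $R$ changes during the failure. The mean of each descendant of $R$ rises by at least
$$(1-p)(1-3p/2)-p>1-4p=\varepsilon.\tag{6}$$

*The masks hide everything except the labels.* Condition on the labelled instance and all states in all samples, and fix a node $v$. Averaged over $\varphi_v$, the law of the $S$ values of $U_v$ is invariant under permutations of $\{1,\dots,J\}$. Given that these values are distinct, they therefore form a uniformly random sequence of distinct elements.

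Any two of them coincide with probability at most $\sigma/J$. For independent uniform values, this probability is $1/J$. The two laws are therefore within total variation distance $S^2\sigma/J$. Given the states, different nodes use independent masks and draws. Hence the entire array of $U$'s is within distance $nS^2\sigma/J\le1/20$ of an independent uniform array.

An algorithm seeing only labels can generate such a uniform array itself. Every algorithm on the reported values therefore has average success probability at most $2/5+1/20$. Its success probability is at most $9/20$ on some fixed labelled instance with fixed masks.

*Positivity and faithfulness.* Regard this instance as a discrete Bayesian network on $D_{aug}$, with $F$ uniform. We use the following theorem of Meek [1995]: for a DAG whose nodes each take finitely many values, and at least two, the conditional probability tables giving an unfaithful distribution form a Lebesgue-null set.

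There are therefore strictly positive, faithful tables arbitrarily close to ours. The means and the algorithm's success probability are continuous in the tables. Since (6) is strict, a small enough perturbation preserves Assumption 3.1 and keeps the success probability below $1/2$. ∎

*Proof of Theorem 5.5.* Take $A$ at least as large as in Lemma 5.2, and large enough that $2^A\ge3/p$.

In case (a), use the fresh version. In case (b), use the frozen version. In either case $k\ge n_L$, so Lemma 5.3 applies. Choose $r$ uniformly, and in the frozen version also choose the secrets uniformly.

An algorithm seeing only labels gives a player for the level-$L$ game, since the player can compute the labels off the path. In the fresh version the game supplies no normal samples. There, however, $Q^\infty$ is a fixed known law, so the player can simulate all $\rho m$ of them. By Lemma 5.2, the average success probability is at most $2/5$. Lemma 5.4 completes these two cases.

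In case (c), give each source the states $0,1,\star$, with labels $0,1,1$. Normally a source has state $1$ with probability $p$ and state $0$ otherwise. The root cause is a uniformly random source, whose state during the failure is always $\star$. The first path node has label $1$ if some parent has state $\star$, and label $0$ otherwise. Later path nodes copy this label. Every descendant's expected label rises by at least $1-p$, so these are labelled instances.

The normal labels and the labels on the path are independent of $R$. Let $\mathcal N$ be the law of a $d\times m$ array of independent Bernoulli$(p)$ bits. Given $R=j$, the law of the source labels in the failure samples is $\mathcal N$ conditioned on row $j$ being all ones. This law is at most $p^{-m}\mathcal N$.

Averaging over $j$, an algorithm seeing only labels succeeds with probability at most $p^{-m}/d$. As $d\ge2^{Am}\ge3p^{-m}$, this is at most $1/3$. Lemma 5.4 completes the proof. ∎

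### B.3 PROOF OF THEOREM 3.2

Theorem 4.5 gives the upper bound. For the lower bound, suppose that $W\ge3\cdot2^{Am}$. Then one of $\log\log n$, $\log_{1+\rho}n$ and $d$ is at least $2^{Am}$.

In the first two cases, apply Theorem 5.5 to the path on $n$ nodes. In the third, apply it to $d$ sources followed by a path on $n-d$ nodes. These graphs have a single sink and in-degree at most $d$, so $m$ failure samples do not suffice.

It follows that $W<3\cdot2^{Am^\star}$. Since $m^\star\ge1$, we obtain $\log W<(A+2)\,m^\star$. ∎

### B.4 PROOF OF PROPOSITION 6.1

If the samples came from $P_N$, then $G_1,\dots,G_n$ would be a mean-zero martingale, with $\mathbb E\,G_n^2\le1/(4m)$. Doob's maximal inequality would give
$$\Pr\Big(\max_i|G_i|\ge\varepsilon/2\Big)\le\frac1{m\varepsilon^2}.$$
Let $R=X_r$. The variables before $X_r$ have the same joint law under $P_A$ and $P_N$. For failure samples, the same bound therefore holds for the maximum over $i<r$.

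All mechanisms after $X_r$ are unchanged, so $\mathbb E_A\,\mu_r=\mathbb E_AX_n$. Hence $|\mathbb E\,G_r|\ge\varepsilon$. Since $\mu_r$ takes values in $[0,1]$, the variance of $G_r$ is at most $1/(4m)$. By Chebyshev's inequality, $\Pr(|G_r|<\varepsilon/2)\le1/(m\varepsilon^2)$.

Outside these two events, $r$ is the first index with $|G_i|\ge\varepsilon/2$. ∎
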